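# Tropical Convexity and the Complexity of Revenue Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A type space is revenue equivalent if every incentive compatible outcome function on it determines its payments up to a constant. Crowell and Tran gave a geometric test for this property. We bound how efficient any such test can be. For an agent with additive values for $N$ items, deciding revenue equivalence of a union of two polytopes in $\mathbb R^N$ is EXPTIME-complete, even if both have dimension at most three. Hence no test runs in time polynomial in the description of the polytopes. Suppose instead that the $m$ outcomes are listed explicitly and the type space is a union of $k$ line segments. Then the problem is a linear program for $k=2$, is polynomial-time equivalent to solving simple stochastic games for each fixed $k\ge3$, and is coNP-complete when $k$ is part of the input. We also construct three segments with small integer endpoints on which revenue equivalence fails, but only by an amount exponentially small in $m$.

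**Keywords:** Mechanism Design, Revenue Equivalence, Tropical Convexity, Stochastic Games, Lower Bounds.

*Mathematics Subject Classification.* 91B03, 14T90, 68Q17. *JEL Classification.* D82, C63.

## 1. Introduction

Consider an agent with quasi-linear utility whose values for $m$ outcomes form a privately known vector in a *type space* $T\subset\mathbb R^m$. An outcome function $g:T\to\{1,\dots,m\}$ is *incentive compatible* (IC) if some payments make truthful reporting optimal. The type space is *revenue equivalent* (RE) if these payments are always unique up to an additive constant. On such a space the designer only has to choose $g$. On other spaces the payments are a second design decision [CE13, KM13].

Connected type spaces are RE, and so are some disconnected ones. Chung and Olszewski [CO07] characterized RE type spaces by the absence of a certain splitting. Heydenreich, Müller, Uetz and Vohra [HMUV09] characterized RE of a single outcome function by shortest paths. Crowell and Tran [CT16, Cor. 4.18] attached a graph to each price vector, and showed that a compact $T$ is RE exactly when this graph is connected at every price in the tropical convex hull of $T$. They propose this criterion, together with finite approximation of $T$, as a simple test, and illustrate it on three segments in the plane.

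At any one price the test is easy to carry out. But it quantifies over all prices, and none of these works determines what that costs. One might hope for a better characterization that can be read off directly from $T$. We show how far this is possible.

Our first result concerns an agent with additive values for $N$ items, so that the outcomes are the $2^N$ bundles. Theorem 4.1 states that RE of a union of two polytopes in $\mathbb R^N$ is EXPTIME-complete. Polytopes of dimension at most three suffice, so the agent's private information is one bit and three real numbers. This rules out a test that is polynomial in the description of the polytopes, without any complexity assumption.

Our second result concerns explicitly listed outcomes. Here two segments can be handled by linear programming. Theorem 4.2 shows that three segments already capture simple stochastic games, and that no fixed number of segments captures more. The same construction gives two explicit examples (Corollary 4.4). In one, RE fails by an exponentially small amount, which limits tests based on approximation. In the other, RE is lost and regained exponentially often as one segment slides along a line.

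Finally, Theorem 5.1 treats unions of arbitrarily many segments. The problem is then coNP-complete. Inspecting one price in each cell of a suitable arrangement, in the spirit of [CT16], takes time $L^{O(m)}$ on inputs of length $L$. Under the exponential time hypothesis this exponent is optimal up to a constant factor.

**Organization.** Section 2 explains the ideas on small examples. Section 3 relates RE to tropical convex hulls. Section 4 states the main results, and Section 5 extends them to many segments. The proofs are in Section 6, and Section 7 concludes.

**Further Literature.** We know of no earlier lower bound for deciding RE. The tools in Section 3 are largely known. The membership test for tropical hulls is from [DS04], and the tropical hull of an ordinary segment was described by Hill, Lamboglia and Pasley Simon [HLP19]. We separate two hulls with the cyclic projectors of Cuninghame-Green and Butkovič [CB03] and Gaubert and Sergeev [GS07].

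Akian, Gaubert and Guterman [AGG12] related tropical polyhedra to mean payoff games. Systems of inequalities with maxima, minima and averages are known to encode stochastic games [BM18, AGS18]. What is new here is that an arbitrary system of this kind fits into three segments, and that an exponentially large system of averaging inequalities fits into two three-dimensional polytopes. Simulating Boolean gates by minima and averages follows Papadimitriou and Tsitsiklis [PT87], and succinct Markov decision problems were shown to be EXPTIME-complete by Littman [Lit97]. Section 5 uses disjunctive constraints on differences, whose hardness is known from temporal reasoning [DMP91, DJOO20].

**Notation.** We write $[m]=\{1,\dots,m\}$, and $[g]$ for the image of $g$. The vector $\mathbf 1$ has all entries one, and $e_i$ is a unit vector. Maxima of vectors are taken coordinatewise. The *spread* of a vector is $\|x\|=\max_i x_i-\min_i x_i$. Segments and polytopes are ordinary ones. As inputs they are given as convex hulls of rational points written in binary, and $L$ denotes the input length.

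## 2. An Informal Tour

Let $T$ consist of two connected pieces $A$ and $B$. Payments are pinned down within each piece, and the question is whether the pieces can be shifted against each other. We will see that they cannot exactly when there is one price vector at which every outcome is demanded by some type in $A$ and also by some type in $B$.

**Example 2.1** (A segment and a point). Let $A=\{\lambda(0,1,2):0\le\lambda\le1\}$ and $B=\{(0,0,\theta)\}$. Every outcome is demanded by a type in $A$ at the prices $x$ if and only if
$$0\le x_2-x_1\le x_3-x_2\le1 .$$
The type in $B$ demands every outcome only at $x=(0,0,\theta)$, up to a constant. So $A\cup B$ is RE exactly for $0\le\theta\le1$, although it is disconnected for $\theta\neq0$. For $\theta>1$, assign outcome 2 to $A$ and outcome 3 to $B$. Any payments with $1\le p_3-p_2\le\theta$ are then IC.

In this example the segment imposes the inequality $2x_2\le x_1+x_3$. With more outcomes, a single segment can impose many such inequalities. It can also force two prices to move together, by having the same slope in both coordinates. A bent segment supplies one more operation.

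**Example 2.2** (A maximum). Every type $\lambda(1,0,1)$ or $\lambda(0,1,1)$ with $\lambda\ge0$ satisfies $t_3=\max(t_1,t_2)$. Any prices at which these types demand all three outcomes satisfy the same equation.

Equalities, averages and maxima are enough to describe a simple stochastic game, and this leads to the result on three segments.

With additive valuations the bundles provide exponentially many coordinates, enough to hold an exponentially long computation. The difficulty is that every bundle is an outcome, including those that encode nothing, and each adds a constraint. We single out the meaningful bundles by one linear equation. We then arrange that every other level set of this equation is either trivial, or a translated piece of the meaningful set or of its mirror image.

## 3. Revenue Equivalence and Tropical Hulls

### 3.1. Payments and demand

Throughout, $T\subset\mathbb R^m$ is non-empty and compact. A vector $p\in\mathbb R^m$ is an *IC payment* for $g:T\to[m]$ if
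$$t_{g(t)}-p_{g(t)}\ge t_{g(s)}-p_{g(s)}\qquad\text{for all }s,t\in T .$$
The *defect* $\rho(T)$ is the supremum of the spread of $(p_i-q_i)_{i\in[g]}$, over all $g$ and all IC payments $p,q$ for $g$. Thus $T$ is RE if and only if $\rho(T)=0$.

Put $U_p(t)=\max_i(t_i-p_i)$. A type $t$ *demands* $i$ at $p$ if $t_i-p_i=U_p(t)$. A *cut* of $T$ is a pair $(I,p)$, with $\emptyset\ne I\subsetneq[m]$ and $p\in\mathbb R^m$, such that the function
$$h(t)=\max_{i\in I}(t_i-p_i)-\max_{j\notin I}(t_j-p_j)$$
takes both signs on $T$ and has no zero on $T$.

### 3.2. Tropical hulls

A set is *tropically convex* if it is closed under maxima of pairs and under adding multiples of $\mathbf 1$. The hull $\operatorname{tconv}A$ consists of all maxima of finitely many vectors $a+c\mathbf 1$, with $a\in A$ and $c\in\mathbb R$. We call a function $\varphi:\mathbb R\to\mathbb R$ *$\Lambda$-convex* if it is a maximum of finitely many affine functions with slopes in $[0,\Lambda]$.

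**Lemma 3.1** (cf. [DS04, HLP19]).

1. *A vector $x$ lies in $\operatorname{tconv}A$ if and only if every outcome is demanded at $x$ by some type in $A$.*
2. *The hull of the segment $\{b+\lambda y:0\le\lambda\le\Lambda\}$ consists of the vectors $(b_j+\varphi(y_j))_{j\in[m]}$ with $\varphi$ a $\Lambda$-convex function.*

**Proposition 3.2.** *The following are equivalent.*

1. *$T$ is not RE.*
2. *$T$ has a cut.*
3. *$T$ is the union of two non-empty compact sets with disjoint tropical hulls.*

*If $T=A\cup B$ with $A,B$ non-empty, compact and connected, then $T$ is RE if and only if $\operatorname{tconv}A$ meets $\operatorname{tconv}B$. In this case also*
$$\rho(T)=\inf\{\|x-y\|:x\in\operatorname{tconv}A,\ y\in\operatorname{tconv}B\},$$
*whether or not the hulls meet.*

The equivalence of (1) and (2) is a form of the criteria in [CO07, CT16]. Condition (3) and the distance formula come from combining them with the method of [GS07]. We include a full proof.

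The next lemma lets us store data in the hull of a segment. For integers $v\ge1$ and $e\in\{-1,0,1\}$ put
$$\psi(3v+e)=9v^2+6ve .$$
This function is affine on each triple $\{3v-1,3v,3v+1\}$.

**Lemma 3.3.**

1. *If $w_0,\dots,w_n\in[0,1]$, then $v\mapsto w_v+v^2$ extends to a $2n$-convex function.*
2. *Suppose $z_2,\dots,z_{3n+1}\in[0,1]$ satisfy*
$$2z_{3v}\le z_{3v-1}+z_{3v+1}\qquad\text{for all }v\in[n].\tag{M}$$
*Then $j\mapsto z_j+\psi(j)$ extends to a $7n$-convex function.*

## 4. Main Results

### 4.1. Two polytopes of additive valuations

Let the outcomes be all bundles $S\in\{0,1\}^N$ of $N$ items. A vector $a\in\mathbb R^N$ of item values stands for the type $(a\cdot S)_S\in\mathbb R^{2^N}$.

**Theorem 4.1.** *Given two polytopes $A,B\subset\mathbb R^N$ of additive valuations, deciding whether $A\cup B$ is RE is EXPTIME-complete. This remains true if each polytope is a Minkowski sum of three segments and lies in the nonnegative orthant.*

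By the time hierarchy theorem, there is therefore a constant $c>0$ such that every algorithm for this problem takes at least $2^{L^c}$ steps on infinitely many inputs. The hardness relies on the number of bundles being exponential in $N$. With explicitly listed outcomes, two convex pieces are easy, and the difficulty starts with the third.

### 4.2. Three segments

A *simple stochastic game* is played on a finite digraph with two sinks $\bot,\top$. Every other vertex has two successors, and the choice between them belongs to the player Max, to the player Min, or to a fair coin. The *value* of a vertex is the probability of reaching $\top$ from it under optimal play. The game is *stopping* if a sink is reached almost surely under all strategies.

Let SSG be the problem of deciding whether a given vertex of a stopping game has value at least $1/2$. Under polynomial-time Turing reductions, SSG is equivalent to solving general simple stochastic games [Con92]. It is also equivalent to solving turn-based stochastic mean payoff games with rational data in binary [AM09].

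**Theorem 4.2.** *Let $T\subset\mathbb R^m$ be given as a union of at most $k$ segments, with $m$ part of the input.*

1. *For $k=2$, RE is decidable in polynomial time.*
2. *For any $k$, RE can be decided by solving fewer than $2^{k-1}$ turn-based stochastic mean payoff games of size polynomial in $L$.*
3. *For each fixed $k\ge3$, deciding RE is equivalent to SSG under polynomial-time Turing reductions.*

We know of no polynomial-time algorithm for SSG. A recent preprint [OAI26] announces a quasipolynomial algorithm for the games in part (2), which would decide RE in time $2^k\cdot2^{O(\log^2L)}$. Our proofs do not use it.

Part (3) rests on a general construction. A *game system* in the variables $w_1,\dots,w_n$ has one inequality
$$w_v\le\operatorname{op}_v\big(w_{v'}+c'_v,\ w_{v''}+c''_v\big)$$
for each $v\in[n]$. Here $v',v''\in[n]$, the $c'_v,c''_v$ are constants, and $\operatorname{op}_v$ is the maximum, the minimum or the average. The two arguments may coincide. A solution is *normalized* if all variables and all arguments lie in $[0,1]$.

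**Proposition 4.3.** *To every game system in $n$ variables one can assign a union $T=A_1\cup A_2\cup B$ of three segments in $\mathbb R^{6n}$, in polynomial time if the constants are rational, with the following properties.*

1. *If $T$ is RE, the system has a solution. If the system has a normalized solution, $T$ is RE.*
2. *The segments $A_1,A_2$ share an endpoint, and $B=B^\circ+\tilde c$. Here $A_1,A_2,B^\circ$ do not depend on the constants and have integer endpoints with entries $O(n^2)$. Each coordinate of $\tilde c$ is either zero or a designated one of the constants.*

### 4.3. Two explicit examples

**Corollary 4.4.** *Let $r\ge2$.*

1. *For $m=6r+12$ there is a union $T\subset\mathbb R^m$ of three segments, whose endpoints have integer entries $O(m^2)$, with $0<\rho(T)\le2^{-r}$. Translating one segment by a vector with entries in $\{0,2^{-r}\}$ makes $T$ RE.*
2. *For $m=12r+6$ there are segments $A_1,A_2,B\subset\mathbb R^m$ and a vector $d$ such that, for integers $0\le j\le2^{r-1}$, the space $A_1\cup A_2\cup(B+j2^{-r}d)$ is RE if and only if $j$ is odd.*

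By (1), a test that sees $T$ only through an approximation needs accuracy exponential in $m$, even on this small integer input.

Part (2) excludes short closed-form criteria. Suppose that RE of three segments in $\mathbb R^{12r+6}$ is expressed by a Boolean combination of polynomial inequalities in the endpoints. Restrict the polynomials to the line in (2), and discard those that vanish identically. Each of the $2^{r-1}$ closed intervals between consecutive values of $j$ must contain a root. So the degrees sum to at least $2^{r-2}$.

## 5. Extension to Many Segments

The exponential time hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$. We use two of its consequences. First, 3-coloring cannot be solved in time $2^{o(|V|+|E|)}$ [IPZ01]. Second, cliques of size $\kappa$ in $n$-vertex graphs cannot be found in time $f(\kappa)n^{o(\kappa)}$ for any computable $f$ [CHKX06].

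**Theorem 5.1.** *Let $T\subset\mathbb R^m$ be given as a union of $k$ segments, with $k$ and $m$ part of the input.*

1. *Deciding RE is coNP-complete, even for axis-parallel segments with endpoints in $\{0,\dots,144\}^m$.*
2. *RE can be decided in time $L^{O(m)}$.*
3. *Under ETH, RE cannot be decided in time $f(m)L^{o(m)}$ for any computable $f$, nor in time $2^{o(k)}L^{O(1)}$, even for axis-parallel segments.*

## 6. Proofs

### 6.1. Proofs of results in Section 3

*Proof of Lemma 3.1.* (1) Let $x=\max_l(a^l+c_l\mathbf 1)$ with $a^l\in A$. If the index $l$ attains the maximum in coordinate $j$, then $a^l$ demands $j$ at $x$. Conversely, if $a^j\in A$ demands $j$ at $x$ for each $j$, then $x=\max_j(a^j-U_x(a^j)\mathbf 1)$.

(2) The $j$-th coordinate of $\max_l(b+\lambda_ly+c_l\mathbf 1)$ is $b_j+\varphi(y_j)$, where $\varphi(s)=\max_l(\lambda_ls+c_l)$. ∎

*Proof of Proposition 3.2.* Let $p,q$ be IC payments for some $g$. Since $T$ is bounded, we may raise their entries outside $[g]$ until no type demands these outcomes at $p$ or at $q$. Then every $t\in T$ demands $g(t)$ at both $p$ and $q$. We always assume this.

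(1)⇒(2). Choose $g,p,q$ with $q-p$ non-constant on $[g]$. Let $I$ be the set of $i\in[g]$ minimizing $q_i-p_i$ over $[g]$. Suppose $t$ demands $j$ at $(p+q)/2$. The losses from choosing $j$ instead of $g(t)$ at $p$ and at $q$ are nonnegative, and their average is zero. So both vanish. Hence $j\in[g]$ and $q_j-p_j=q_{g(t)}-p_{g(t)}$. The outcomes demanded by $t$ at $(p+q)/2$ therefore lie all inside $I$ or all outside $I$, according to where $g(t)$ lies. Both cases occur, so $(I,(p+q)/2)$ is a cut.

(2)⇒(3). The sets $\{h>0\}$ and $\{h<0\}$ are disjoint and tropically convex. They split $T$ into two non-empty compact sets.

(3)⇒(1). Let $T=A\cup B$ as in (3). Define
$$P_A(z)=\max_{a\in A}\big(a-U_z(a)\mathbf 1\big),$$
and define $P_B$ likewise. By compactness the maximum is attained in each coordinate, so $P_A(z)\in\operatorname{tconv}A$. For $a\in A$ we have $a-U_z(a)\mathbf 1\le P_A(z)\le z$, and therefore
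$$U_{P_A(z)}(a)=U_z(a).\tag{1}$$

The map $P_AP_B$ is continuous, commutes with adding constants, and takes values of bounded spread. Brouwer's theorem in $\mathbb R^m/\mathbb R\mathbf 1$ gives $x$ and $\delta$ with $P_AP_B(x)=x-\delta\mathbf 1$. Put $y=P_B(x)$. Then
$$x\in\operatorname{tconv}A,\qquad y\in\operatorname{tconv}B,\qquad x-\delta\mathbf 1\le y\le x .$$
The hulls are disjoint, so $\delta>0$.

For $a\in A$, let $g(a)=i$ be an outcome demanded at $y$. By (1),
$$U_x(a)+\delta=U_y(a)=a_i-y_i\le a_i-x_i+\delta\le U_x(a)+\delta .$$
So $a$ also demands $i$ at $x$, and $x_i-y_i=\delta$. For $b\in B$, let $g(b)=j$ be an outcome demanded at $x$. By (1) applied to $B$,
$$U_y(b)=U_x(b)=b_j-x_j\le b_j-y_j\le U_y(b).$$
So $b$ also demands $j$ at $y$, and $x_j=y_j$. Thus $x$ and $y$ are both IC payments for $g$, and $\rho(T)\ge\delta=\|x-y\|>0$.

For the last assertion, let $A,B$ be connected, and let $p,q$ be IC payments for some $g$. The continuous function $D=U_p-U_q$ satisfies $D(t)=q_{g(t)}-p_{g(t)}$ on $T$, so it takes finitely many values there. It therefore equals a constant $d_A$ on $A$ and a constant $d_B$ on $B$. The spread of $q-p$ on $[g]$ is $|d_A-d_B|$.

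Both $U_p$ and $U_q$ commute with maxima and with adding constants. So $D=d_A$ on $\operatorname{tconv}A$ and $D=d_B$ on $\operatorname{tconv}B$. For any $x,y$, both $U_p(x)-U_p(y)$ and $U_q(x)-U_q(y)$ lie between the least and the greatest entry of $x-y$. Hence $|D(x)-D(y)|\le\|x-y\|$, and $\rho(T)$ is at most the distance between the hulls. If the hulls meet, this gives $\rho(T)=0$. If they do not, the proof of (3)⇒(1) gives $\rho(T)>0$ and the reverse inequality. ∎

*Proof of Lemma 3.3.* It suffices to check that consecutive differences are nondecreasing and lie in the stated range.

In (1), the difference from $v-1$ to $v$ lies in $[2v-2,2v]$.

In (2), the differences of $\psi$ are $6v,6v$ inside the $v$-th triple, and $6v+3$ from this triple to the next. After adding $z$, the first two lie in $[6v-1,6v+1]$ and are in the right order by (M). The third lies in $[6v+2,6v+4]$. All differences lie in $[0,6n+1]$. ∎

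### 6.2. Proofs of results in Section 4

*Proof of Theorem 4.1.* By Proposition 3.2 and Lemma 3.1(1), $A\cup B$ is RE if and only if there are prices $x(S)$ and types $a^S\in A$, $b^S\in B$ such that $a^S$ and $b^S$ demand $S$ at $x$, for every bundle $S$. Writing the types as convex combinations of the given points makes this a linear program of exponential size. So the problem lies in EXPTIME.

For hardness we reduce from the succinct monotone circuit value problem. An instance has gates $1,\dots,n$, where $n\ge3$ is given in binary. Gate 1 is false and gate 2 is true. Each gate $v\ge3$ is the AND or the OR of gates $v',v''<v$. The input is a Boolean circuit that computes $v'$, $v''$ and the kind of gate from the digits of $v$. Deciding whether gate $n$ is true is EXPTIME-complete; see [PY86] and [Pap94, §20.1]. Negations are removed in the usual way, by carrying each gate together with its complement.

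For a non-empty finite set $Z\subset\mathbb Z^N$, say that two subsets of $\mathbb R^N$ *meet on $Z$* if their images under $a\mapsto(a\cdot S)_{S\in Z}$ have intersecting tropical hulls. This property passes to non-empty subsets of $Z$, by deleting coordinates. It also passes to translates of $Z$, since a translation adds a constant to each image vector.

**Step 1: a system of averages.** Take variables $w_1,\dots,w_{2n}$ and write $u_i=w_{n+i}$. For $\varepsilon=\pm\frac12$, let $\Sigma(\varepsilon)$ be the following list of $q=3n-3$ inequalities.

- For an AND gate $v$: $\ 2w_v\le w_{v'}+w_{v'}$ and $2w_v\le w_{v''}+w_{v''}$.
- For an OR gate $v$: $\ 2w_v\le w_{v'}+w_{v''}$, listed twice.
- Finally: $\ 2u_1\le(w_n-\varepsilon)+w_n$, then $2u_i\le u_{i-1}+w_n$ for $2\le i\le n$, and $2w_1\le u_n+u_n$.

Index the terms by $J=\{2,\dots,3q+1\}$, so that inequality number $\gamma$ reads $2\tau_{3\gamma}\le\tau_{3\gamma-1}+\tau_{3\gamma+1}$. Exactly one index $\omega$ carries the constant. Thus $\Sigma(\varepsilon)$ says that the vector
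$$\tau_j=w_{\nu(j)}\quad(j\ne\omega),\qquad\tau_\omega=w_{\nu(\omega)}-\varepsilon\tag{2}$$
satisfies (M) for all $q$ triples. Here $\nu:J\to[2n]$ is computable in polynomial time. Call a solution *normalized* if all $w_v$ and all $\tau_j$ lie in $[0,1]$. We need three facts.

(a) *If $\Sigma(\frac12)$ has a solution, then gate $n$ is true.* By induction, every false gate has $w_v\le w_1$. Also $u_i\le w_n-2^{-i-1}$, so $w_1\le u_n<w_n$.

(b) *If gate $n$ is true, then $\Sigma(\frac12)$ has a normalized solution.* Put $\eta_1=0$ and $\eta_2=1$. Let $\eta_v$ be the minimum of $\eta_{v'},\eta_{v''}$ at an AND gate, and their average at an OR gate. By induction, $\eta_v\ge2^{-v}$ at every true gate. Take $w_v=(1+\eta_v)/2$ for $v\le n$, and $u_i=w_n-2^{-i-1}$. Then $u_n\ge\frac12=w_1$, and the other inequalities are immediate.

(c) *The zero vector is a normalized solution of $\Sigma(-\frac12)$.*

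**Step 2: indices as bundles.** Build a NAND circuit of polynomial size that reads the binary digits of $j$, tests whether $j\in J\setminus\{\omega\}$, and computes the digits of $j^2$, $\psi(j)$, $\nu(j)$ and $\nu(j)^2$.

Introduce a coordinate for each input and each gate, and a slack coordinate for each gate. Give each of these coordinates $\xi$ a partner $\bar\xi$, with the equation $\xi+\bar\xi=1$. For a gate $\xi_3=\mathrm{NAND}(\xi_1,\xi_2)$ with slack $\sigma$, impose
$$\xi_1+\xi_2+2\xi_3-\sigma=2 .$$
For given bits $\xi_1,\xi_2$, this has exactly one solution in bits $\xi_3,\sigma$, and it has the correct $\xi_3$. Finally, require the test gate to equal 1.

Let $N-1$ be the number of coordinates. The nonnegative integer solutions of these equations form a set
$$O=\{o(j):j\in J\setminus\{\omega\}\}\subset\{0,1\}^{N-1},$$
with one point for each $j$. Add the equations with successive powers of a sufficiently large integer as weights. This gives one integer equation $W_0\cdot o=\kappa$ whose solution set in $\{0,1,2\}^{N-1}$ is $O$.

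Both $j$ and $j^2$ are linear functions of $o(j)$. Two numbers are determined by their sum and the sum of their squares. Hence, for points of $O$,
$$o_1+o_2=o_3+o_4\quad\Longrightarrow\quad o_1\in\{o_3,o_4\}.\tag{3}$$

Now add an $N$-th item, and put
$$S(j)=(o(j),0)\quad(j\ne\omega),\qquad S(\omega)=\mathbf 1,\qquad Z=\{S(j):j\in J\}.$$
The vector $W=(W_0,\ \kappa-W_0\cdot\mathbf 1)$ satisfies $W\cdot S=\kappa$ on $Z$. Choose $\alpha,\alpha',\beta,\beta'\in\mathbb Z^N$ such that, for all $j\in J$,
$$\alpha\cdot S(j)=j,\quad\alpha'\cdot S(j)=\psi(j),\quad\beta\cdot S(j)=\nu(j),\quad\beta'\cdot S(j)=\nu(j)^2 .$$
Their first $N-1$ entries read off binary digits, and the last entry is chosen to fit $j=\omega$. Define
$$A_0=[-7q,7q]\,\alpha+[-1,1]\,\alpha',\qquad B_\varepsilon=-\varepsilon e_N+[-4n,4n]\,\beta+[-1,1]\,\beta' .$$

**Step 3: the set $Z$.** *If $A_0$ and $B_\varepsilon$ meet on $Z$, then $\Sigma(\varepsilon)$ has a solution. If $\Sigma(\varepsilon)$ has a normalized solution, then they meet on $Z$.*

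Identify $Z$ with $J$. Every vector in the image of $A_0$ satisfies (M), with equality. Every vector in the image of $B_\varepsilon$ has the form (2) for some $w$. Both conditions define tropically convex sets, so a common point of the hulls yields a solution.

Conversely, take a normalized solution. By Lemmas 3.1(2) and 3.3(2), its vector $\tau$ lies in the hull of the image of $[0,7q]\alpha-\alpha'\subset A_0$. By Lemmas 3.1(2) and 3.3(1), with $w_0=0$, it also lies in the hull of the image of $-\varepsilon e_N+[0,4n]\beta-\beta'\subset B_\varepsilon$. This proves the claim.

We have $-A_0=A_0$ and $-B_{1/2}=B_{-1/2}$. So fact (c) shows that $A_0$ and $B_{1/2}$ always meet on $-Z$, and hence on $\mathbf 1-Z$.

**Step 4: the other bundles.** *If $A_0$ and $B_{1/2}$ meet on $Z$, then they meet on every non-empty level set $F=\{S\in\{0,1\}^N:W\cdot S=\ell\}$.*

Put
$$F_0=\{s:(s,0)\in F\},\qquad F_1=\{s':(\mathbf 1-s',1)\in F\}.$$
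If either set is empty, then $e_N\cdot S$ is constant on $F$. The images of $0\in A_0$ and $-\frac12e_N\in B_{1/2}$ then differ by a constant, and the claim holds.

Otherwise, take any $s\in F_0$ and $s'\in F_1$. We have $W_0\cdot s=\ell$ and $W_0\cdot s'=\kappa-\ell$. So $W_0\cdot(s+s')=\kappa$, which means that $s+s'\in O$. If there were $s_1\ne s_2$ in $F_0$ and $s_1'\ne s_2'$ in $F_1$, then
$$(s_1+s_1')+(s_2+s_2')=(s_1+s_2')+(s_2+s_1')$$
would contradict (3). So one of the two sets is a singleton.

If $F_1=\{s'\}$, then $F+(s',0)\subset Z$. If $F_0=\{s\}$, then $F-(s,0)\subset\mathbf 1-Z$. In both cases $F$ is a translate of a subset of a set on which $A_0$ and $B_{1/2}$ meet.

**Step 5: joining the level sets.** Let $C$ be an integer upper bound, of polynomial bit length, for the $\ell_1$-norms of all points of $A_0\cup B_{1/2}$. Put $M=4C\sum_i|W_i|$ and
$$A=A_0+[-M,M]\,W,\qquad B=B_{1/2}+[-M,M]\,W .$$
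These polytopes are computable in polynomial time. By Proposition 3.2, $A\cup B$ is RE if and only if $A$ and $B$ meet on $\{0,1\}^N$.

Suppose they do. Then they meet on $Z$. Since $W\cdot S$ is constant on $Z$, so do $A_0$ and $B_{1/2}$. By Step 3 and fact (a), gate $n$ is true.

Conversely, suppose gate $n$ is true. By fact (b) and Steps 3 and 4, the hulls of $A_0$ and $B_{1/2}$ on each non-empty level set $\{W\cdot S=\ell\}$ have a common point $x_\ell$. Vectors of spread at most $C$ form a tropically convex set, so we may take all entries of $x_\ell$ in $[0,C]$. Define
$$x(S)=x_\ell(S)+2C\ell^2,\qquad\text{where }\ell=W\cdot S .$$

Fix a bundle $S$ of level $\ell$. By Lemma 3.1(1), some $a\in A_0$ demands $S$ at $x_\ell$ among the bundles of that level. The type $a+4C\ell W$ lies in $A$. At the prices $x$, its utility from a bundle $S'$ of level $\ell'$ is
$$a\cdot S'-x_{\ell'}(S')-2C(\ell'-\ell)^2+2C\ell^2 .$$
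The first two terms together exceed their value at $S$ by at most $2C$, and they do not exceed it at all if $\ell'=\ell$. So this type demands $S$ among all bundles. The same argument applies to $B$. By Lemma 3.1(1), $x$ lies in both hulls, and $A\cup B$ is RE.

Finally, translate $A$ and $B$ by a common vector into the nonnegative orthant. This only translates all IC payments, so it does not affect RE. ∎

*Proof of Proposition 4.3.* Take unknowns $z_2,\dots,z_{3n+1}$, where $z_{3v}$ stands for $w_v$. For each $v$ put $\alpha=z_{3v'}+c'_v$ and $\beta=z_{3v''}+c''_v$, and write down two equations:

| $\operatorname{op}_v$ | first equation | second equation |
|---|---|---|
| maximum | $z_{3v-1}=\max(\alpha,\beta)$ | $z_{3v+1}=\max(\alpha,\beta)$ |
| average | $z_{3v-1}=\max(\alpha,\alpha)$ | $z_{3v+1}=\max(\beta,\beta)$ |
| minimum | $\alpha=\max(\alpha,z_{3v})$ | $\beta=\max(\beta,z_{3v})$ |

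If $z$ satisfies these equations and (M), then $w_v=z_{3v}$ solves the game system. Conversely, a normalized solution extends to such a $z$ with entries in $[0,1]$. In the case of a minimum, take $z_{3v\pm1}=z_{3v}$.

Write equation number $\gamma\in[2n]$ as $\tau_{\gamma3}=\max(\tau_{\gamma1},\tau_{\gamma2})$, where
$$\tau_{\gamma i}=z_{y(\gamma,i)}+\tilde c_{\gamma i}.$$
The outcomes are the pairs $(\gamma,i)\in[2n]\times[3]$, grouped in $2n$ blocks of three. Define the segments as follows.

- $A_1$ has block $\gamma$ equal to $\lambda(\gamma,0,\gamma)$, for $0\le\lambda\le4n$.
- $A_2$ has block $\gamma$ equal to $\lambda(0,\gamma,\gamma)$, for $0\le\lambda\le4n$.
- $B$ has coordinates $\gamma^2+\tilde c_{\gamma i}-\psi(y(\gamma,i))+\lambda y(\gamma,i)$, for $0\le\lambda\le7n$.

Property (2) is clear. The set $A=A_1\cup A_2$ is connected, so $T$ is RE if and only if the hulls of $A$ and $B$ meet.

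Let $x$ lie in both hulls. By Lemma 3.1(2) applied to $B$, we have $x_{\gamma i}=\gamma^2+\tau_{\gamma i}$ for $z=\varphi-\psi$ and some convex $\varphi$. This $z$ satisfies (M), because $\psi$ is affine on each triple. The identities $x_{\gamma3}=\max(x_{\gamma1},x_{\gamma2})$ hold on $A$, and hence on its hull. So $z$ satisfies the equations, and the game system has a solution.

Conversely, let $z$ come from a normalized solution, and put $x_{\gamma i}=\gamma^2+\tau_{\gamma i}$. Lemmas 3.1(2) and 3.3(2) give $x\in\operatorname{tconv}B$. All $\tau_{\gamma i}$ lie in $[0,1]$. By Lemma 3.3(1), there are $4n$-convex functions $\varphi_1,\varphi_2$ with $\varphi_i(0)=0$ and $\varphi_i(\gamma)=x_{\gamma i}$. So the vector with blocks $(x_{\gamma1},0,x_{\gamma1})$ lies in $\operatorname{tconv}A_1$, and the vector with blocks $(0,x_{\gamma2},x_{\gamma2})$ lies in $\operatorname{tconv}A_2$. Their maximum is $x$, so $x\in\operatorname{tconv}A$. ∎

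*Proof of Theorem 4.2.* (1) The linear program at the start of the proof of Theorem 4.1 now has polynomial size.

(2) Each segment is connected. By Proposition 3.2, RE fails if and only if the segments can be divided into two non-empty groups whose unions have disjoint hulls. There are fewer than $2^{k-1}$ divisions. Fix one, with groups $\mathcal A$ and $\mathcal B$. By Lemma 3.1(1), $x$ lies in both hulls if and only if $x\le F(x)$, where
$$F_j(x)=\min_{\mathcal C\in\{\mathcal A,\mathcal B\}}\ \max_{\sigma\in\mathcal C}\ \max_{t\in\sigma}\ \min_i\,(x_i+t_j-t_i).$$

For $\sigma=\{a+\lambda d:0\le\lambda\le1\}$, put $u_i=x_i+a_j-a_i$ and $\beta_i=d_j-d_i$. Eliminate $\lambda\in[0,1]$ from the inequalities $u_i+\lambda\beta_i\ge\theta$. This shows that $\max_\lambda\min_i(u_i+\lambda\beta_i)$ is the least of the numbers
$$u_i+\max(\beta_i,0)\quad(i\in[m]),\qquad\frac{\beta_iu_l-\beta_lu_i}{\beta_i-\beta_l}\quad(\beta_i>0>\beta_l).$$
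Each of them is a constant plus a convex combination of at most two entries of $x$.

So $F$ is the one-round operator of a turn-based stochastic game of polynomial size. From state $j$, Min picks a group, Max picks a segment in it, and Min picks one of the displayed terms. Max receives its constant, and chance picks the next state according to its coefficients.

The map $F$ is piecewise affine and nonexpansive in the supremum norm. By Kohlberg's theorem [Koh80], there are $x,\chi$ with $F(x+s\chi)=x+(s+1)\chi$ for all $s\ge0$. Then $F^r(y)/r\to\chi$ for every $y$, and $\chi$ is the vector of mean payoff values per round [LL69]. If $\chi\ge0$, then $x\le F(x)$. If $y\le F(y)$ for some $y$, then monotonicity of $F$ gives $\chi\ge0$. Solving the game therefore decides whether the hulls meet.

(3) One direction follows from (2) and [AM09]. For the other, take a stopping game and a vertex $s$. Form a game system with one variable for each vertex. At a non-sink $v$ with successors $v',v''$, impose $w_v\le\operatorname{op}_v(w_{v'},w_{v''})$, with the operation given by the owner of $v$. At the sinks impose
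$$w_\bot\le w_s-\tfrac12,\qquad w_\top\le w_\bot+1 .$$
If $s$ has value at least $1/2$, the vector of values is a normalized solution.

Conversely, take any solution and shift it so that $w_\bot=0$. Then $w_\top\le1$ and $w_s\ge1/2$. Let Max always move to a successor with the larger $w$. Whatever Min does, $w$ is a bounded submartingale along the play, stopped at the sinks. A sink is reached almost surely, so $\top$ is reached with probability at least $w_s\ge1/2$.

By Proposition 4.3, the associated union of three segments is RE if and only if $s$ has value at least $1/2$. ∎

*Proof of Corollary 4.4.* (1) Apply Proposition 4.3 to the following system in $r+2$ variables:
$$u_0\le o-1,\qquad u_i\le\tfrac12(u_{i-1}+o)\quad(1\le i\le r),\qquad o\le u_r+\varepsilon .$$
Every solution has $u_r\le o-2^{-r}$. For $\varepsilon=0$ there is thus no solution, and the resulting space $T$ is not RE. For $\varepsilon=2^{-r}$, the choice $o=1$, $u_i=1-2^{-i}$ is a normalized solution, so the resulting space is RE.

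The two spaces differ by a translation of $B$ with entries in $\{0,2^{-r}\}$. Hulls commute with translations. So for $\varepsilon=0$, the hulls of $A_1\cup A_2$ and $B$ are at distance at most $2^{-r}$. Proposition 3.2 gives $\rho(T)\le2^{-r}$.

(2) For $0\le\theta\le\frac12$, consider the following system in $2r+1$ variables:
$$u_1\le o+\theta,\qquad\bar u_1\le o+\tfrac12-\theta,\qquad o\le u_r-2^{-r-1},$$
$$u_{i+1}\le\min(u_i,\bar u_i),\qquad\bar u_{i+1}\le\max(u_i-2^{-i-1},\ \bar u_i-2^{-i-1})\qquad(1\le i<r).$$
Let $\delta_i$ be the distance from $\theta$ to $2^{1-i}\mathbb Z$, and put $\bar\delta_i=2^{-i}-\delta_i$. Then
$$\delta_1=\theta,\qquad\delta_{i+1}=\min(\delta_i,\bar\delta_i),\qquad\bar\delta_{i+1}=\max(\delta_i,\bar\delta_i)-2^{-i-1}.$$
By induction, every solution has $u_i\le o+\delta_i$ and $\bar u_i\le o+\bar\delta_i$. So a solution exists only if $\delta_r\ge2^{-r-1}$. In that case $o=\frac12$, $u_i=o+\delta_i$, $\bar u_i=o+\bar\delta_i$ is a normalized solution.

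For $\theta=j2^{-r}$, the condition $\delta_r\ge2^{-r-1}$ holds exactly when $j$ is odd. By Proposition 4.3(2), changing $\theta$ only translates $B$, by $\theta$ times a fixed vector $d$. ∎

### 6.3. Proofs of results in Section 5

*Proof of Theorem 5.1.* **Upper bounds.** For a segment $\sigma$ and outcomes $i\ne j$, consider the prices at which some type in $\sigma$ demands both $i$ and $j$. Eliminating the parameter of $\sigma$ describes this set by $O(m^2)$ linear inequalities. Collect the hyperplanes of all these inequalities. Add the hyperplanes $p_i-p_j=a_i-a_j$ for all endpoints $a$. This gives $O(km^4)$ hyperplanes in $\mathbb R^m$.

For a given $I$, the cell of this arrangement containing $p$ determines whether $h$ vanishes on a segment. It also determines the sign of $h$ at each endpoint. So it determines whether $(I,p)$ is a cut, and for rational $p$ this can be checked in polynomial time. Every cell, of any dimension, contains a rational point of polynomial size. Hence failure of RE is in NP. Listing all $I$ and one point in each cell takes time $L^{O(m)}$, which proves (2).

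**The construction.** Take a constraint problem with a non-empty set $V$ of variables and values in $\{0,\dots,n-1\}$. Some ordered pairs $(u,v)$ of distinct variables are constrained by a relation $R_{uv}$. Add a new variable $*$. For each $v\in V$, add the constrained pairs $(v,v)$, $(v,*)$ and $(*,v)$, and also add $(*,*)$. Their relations are
$$R_{vv}=\{(a,a)\},\quad R_{v*}=\{(a,0)\},\quad R_{*v}=\{(0,a)\},\quad R_{**}=\{(0,0)\},$$
where $a$ ranges over all values. This does not change solvability.

The outcomes are the elements of $I=V\cup\{*\}$ together with a copy $v'$ of each $v\in I$. Put $M=4n^2$. For outcomes $i\ne j$ let
$$\Gamma_{ij}=\{t\in[0,M]^m:\max(t_i,t_j)=M,\ t_l=0\text{ for }l\ne i,j\}.$$
This is a path of two axis-parallel segments from $Me_i$ to $Me_j$. It is parametrized by $t_i-t_j$ and lies in $\operatorname{tconv}\{Me_i,Me_j\}$.

The space $T$ contains $\Gamma_{*v}$ and $\Gamma_{*'v'}$ for all $v\in V$. For each constrained pair $(u,v)$, it also contains $\Gamma_{uv'}$ with the following *holes* removed:
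$$|t_u-t_{v'}-(a+nb)|<\tfrac14,\qquad(a,b)\in R_{uv}.$$
We claim that $T$ has a cut if and only if the constraints are solvable.

Given a solution $x$, put $p_v=x_v$ and $p_{v'}=-nx_v$. These prices have spread less than $M$, so a type on $\Gamma_{ij}$ demands only $i$ or $j$. The function $h$ of $(I,p)$ is therefore positive on each $\Gamma_{*v}$ and negative on each $\Gamma_{*'v'}$. On $\Gamma_{uv'}$ it vanishes only where $t_u-t_{v'}=x_u+nx_v$, which is in a hole. So $(I,p)$ is a cut.

Conversely, take any cut, with prices $p$ and function $h$, and assume $\min_ip_i=0$. The paths $\Gamma_{*v}$ form a connected set, so $h$ has one sign at all the points $Me_v$ with $v\in I$. Likewise it has one sign at all the points $Me_{v'}$. These two signs differ. Otherwise $h$ would have one sign on $\operatorname{tconv}\{Me_1,\dots,Me_m\}$, which contains $T$.

So for each constrained pair, $h$ has a zero $t$ on $\Gamma_{uv'}$, and $t$ lies in a hole. Then $|t_u-t_{v'}|<n^2$, and hence $t_u,t_{v'}>3n^2$. Suppose $\min(p_u,p_{v'})\le3n^2$. Then $U_p(t)>0$, while every outcome other than $u,v'$ gives utility at most zero. Since $h(t)=0$, the type $t$ demands at least two outcomes. It therefore demands $u$ and $v'$, so
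$$p_u-p_{v'}=t_u-t_{v'}.\tag{4}$$

Consider the graph on the outcomes with an edge $uv'$ for each constrained pair. It has diameter at most three, by way of $*$ and $*'$. Start at an outcome of price zero and apply (4) along shortest paths. Each step raises the price by less than $n^2$, so all prices are below $3n^2$. Thus (4) holds for every constrained pair.

It follows that $p_u-p_{v'}$ differs by less than $1/4$ from an integer $d_{uv}=a+nb$ with $(a,b)\in R_{uv}$. For a constrained pair with $u,v\in V$, the integer $d_{uv}-d_{u*}-d_{*v}+d_{**}$ then has absolute value less than 1, so it is zero. Here $d_{**}=0$, $d_{u*}=a_u$ and $d_{*v}=nb_v$ for some values $a_u,b_v$. By uniqueness of base $n$ expansions, $(a_u,b_v)\in R_{uv}$. The relations $R_{vv}$ give $a_v=b_v$. So $(a_v)$ is a solution, and the claim is proved.

**Lower bounds.** For 3-coloring of a graph $(V,E)$ we have $n=3$, $M=36$ and $k=O(|V|+|E|)$. After scaling by 4, the endpoints lie in $\{0,\dots,144\}^m$. The space is RE exactly when the graph is not 3-colorable. This proves (1) and the second bound in (3).

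To find a clique of size $\kappa$ in an $n$-vertex graph, take $\kappa$ variables and constrain each pair by adjacency. Then $m=2\kappa+2$, and $L$ is polynomial in $n$ and $\kappa$. This proves the first bound in (3). ∎

## 7. Conclusion

The criterion of Crowell and Tran turns revenue equivalence into a question about tropical hulls. We have shown that this question is hard on very simple type spaces. For two three-dimensional polytopes of additive valuations it is EXPTIME-complete (Theorem 4.1). With explicitly listed outcomes it is equivalent to simple stochastic games for three segments (Theorem 4.2), and coNP-complete for arbitrarily many (Theorem 5.1). Our three segments are not parallel, unlike those in the example of [CT16], and we do not know the complexity for three parallel segments. We also do not know whether the dimension in Theorem 4.1 can be lowered.
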